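# Necessary and sufficient conditions for Bayes optimality of FDR controlling rules under sparsity, for arbitrary effect distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Frommlet and Bogdan proved that the Benjamini–Hochberg procedure (BH) and its step-down version (SD) are asymptotically Bayes optimal under sparsity (ABOS) for a certain range of nominal levels. They assumed that the effect sizes have a positive density near the detection boundary, and they restricted the growth of the parameters. We determine the first order Bayes risk of both procedures for every effect distribution, every sample size and every vanishing proportion of signals. From this we obtain necessary and sufficient conditions for ABOS, which are the same for BH and SD. When false discoveries make up a non-vanishing part of the oracle risk, there is asymptotically at most one optimal level, and often none. As applications we show that the condition of Frommlet and Bogdan is necessary, answer their question on discrete effect distributions, and extend their theorem to t-statistics for $m$ tests with sample size $n$ whenever $\log m=o(n)$.

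**Keywords and phrases:** Asymptotic optimality, Bayes risk, false discovery rate, step-down procedure, two groups model.

## 1. Introduction

The Benjamini–Hochberg procedure [3] was designed to control the false discovery rate (FDR), but under sparsity it is also close to optimal in a decision theoretic sense. This was shown for estimation in [2]. For classification it was shown in [5], where a rule is called ABOS if the ratio of its Bayes risk to that of the Bayes oracle tends to one.

Frommlet and Bogdan [8] studied this property for $m$ tests based on samples of size $n$, when a proportion $p\to0$ of the means is drawn from a fixed distribution $\nu$. Their main result, Theorem 3.2 of [8], says that BH and SD are ABOS if the nominal level $\alpha$ satisfies a condition called (Op), as for instance $\alpha\propto n^{-1/2}$ does. It requires a positive bounded density of $\nu$ near the detection boundary, a positive limit of $mp$, and further growth restrictions in the denser case. Necessity of (Op) is proved there only for deterministic approximations of BH. Discrete effect distributions and estimated variances are left as open problems.

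Other work treats particular families of alternatives. Neuvial and Roquain [13] give oracle inequalities for BH, which yield optimality in location and scale models when the oracle power stays away from 0 and 1. Polynomial tails are covered in [16]. Ghosh and Chakrabarti prove ABOS of a related step-down rule for normal effects [9], and treat one-factor dependence in [10]. For strong signals, optimal rates in the minimax setting are studied in [14] and [1]. To our knowledge, the levels at which the random procedures BH and SD are ABOS have not been characterized for general effect distributions.

This article gives such a characterization. It assumes nothing about $\nu$, $n$ or $mp$, and $\nu$ may change with $m$. For constant losses and $p\propto m^{-\beta}$, $\beta\in(0,1]$, some consequences are as follows.

* Under the density assumption of [8], Condition (Op) is necessary as well as sufficient, and the growth restrictions can be dropped.
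* If $\nu([-x,x])\asymp x^\kappa$ near zero and $\log m=o(n)$, then $\alpha\propto n^{-\kappa/2}$ is optimal. When $n$ grows like a power of $m$, the level $n^{-1/2}$ is optimal only for $\kappa=1$.
* Suppose that the smallest absolute effect is an atom lying beyond the detection boundary. Then an optimal level exists only if $\beta<1$ and this effect has both signs with equal probability. That level is exponentially small in $n$ and is unique up to a factor $1+o(1)$.
* Under the density assumption, the procedures based on t-statistics attain the risk of the Gaussian oracle whenever $\log m=o(n)$, for continuous errors with a finite third moment. Such a result was anticipated in [8] for $\log m=o(n^{1/3})$. The range $\log m=o(n)$ cannot be enlarged to $\log m\asymp n$.

The proofs start from the known leave-one-out description of step-up and step-down tests (see [6], [15]). The new ingredients are bounds on the power function that hold uniformly over all effect distributions, and a lemma that locates all nearly optimal thresholds.

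Section 2 introduces the model, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2. The Bayes oracle and the asymptotic framework

### 2.1. Statistical model

The means $\mu_1,\dots,\mu_m$ are independent with distribution $(1-p)d_0+p\nu$, where $d_0$ is the point mass at zero and $\nu(\{0\})=0$. For each $i$ we observe an independent sample of size $n$ from $\mathcal N(\mu_i,\sigma^2)$ and test $H_{0i}:\mu_i=0$. The test statistics are $Z_i=\sqrt n\bar X_i/\sigma$ and the p-values are $P_i=2\bar\Phi(|Z_i|)$, where $\bar\Phi=1-\Phi$. The standard normal density is denoted by $\phi$.

Under the alternative $Z_i$ is distributed as $\theta+\xi$, where $\xi$ is standard normal and independent of $\theta=\sqrt n\mu/\sigma$, $\mu\sim\nu$. Let $\pi$ be the distribution of $\theta$, and let $G$ be the distribution function of a p-value under the alternative. We write $\bar G=1-G$ and $c(t)=\bar\Phi^{-1}(t/2)$.

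A missed signal costs 1, a false rejection costs $\delta$, and losses are additive. The Bayes risk of a rule is $R=R_1+R_2$, where $R_1$ comes from type I errors and $R_2$ from type II errors. Put $w=\delta(1-p)/p$. The rule that rejects when $P_i\le t$ has risk $mp\,r(t)$, where
$$r(t)=wt+\bar G(t).$$

### 2.2. Asymptotic framework

The two general theorems use only the following assumption.

**Assumption (S):** $m\to\infty$, $p\to0$, $\delta$ is bounded above, and $\log\delta=o(\log p)$.

In particular $w\to\infty$. The likelihood ratio
$$L(z)=\int e^{\theta z-\theta^2/2}\,d\pi(\theta)$$
is log-convex and $L(0)<1$. For large $m$ the Bayes oracle therefore accepts on an interval $\{L<w\}=(-c_-,c_+)$, with $c_\pm\in(0,\infty]$. Its risk is
$$R_{opt}=mp\,r_*,\qquad r_*=\int\min(w,L)\,\phi\le1 .$$
A rule is ABOS if $R/R_{opt}\to1$. Define
$$t_\pm=2\bar\Phi(c_\pm),\qquad t_*=\max(t_+,t_-),\qquad \zeta=\frac{w(t_++t_-)}{2r_*}.$$
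Thus $t_\pm$ are the two oracle thresholds on the p-value scale, and $\zeta$ is the share of the oracle risk caused by false discoveries. The definitions give
$$wt_*/2\le\zeta r_*\le wt_*,\qquad \bar G(t_*)\le(1-\zeta)r_*. \tag{2.1}$$

The applications refer to the assumptions of [8].

**Assumption (A):** (S) holds, $\nu$ and $\sigma$ are fixed, and $2\log(1/p)/n\to C\in[0,\infty)$. The detection boundary is $T=\sigma\sqrt C$.

**Assumption (B):** $\nu$ has a positive bounded density in neighborhoods of $\pm T$. If $C=0$, this density has finite positive one-sided limits at zero.

## 3. ABOS of the FDR controlling procedures

Let $P_{[1]}\le\dots\le P_{[m]}$ be the ordered p-values. BH rejects the $j$ smallest, where $j$ is the largest index with $P_{[j]}\le\alpha j/m$. SD uses the largest $j$ such that $P_{[i]}\le\alpha i/m$ for all $i\le j$. If there is no such index, nothing is rejected. Throughout, the levels $\alpha=\alpha_m\in(0,1)$ are deterministic and, as in [8], satisfy $\limsup\alpha<1$.

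### 3.1. Arbitrary effect distributions

Put
$$t_0=\alpha(p+1/m),\qquad k=mp\,G(t_0),$$
and let $Y$ be Poisson with mean $k$.

**Theorem 3.1.** *Suppose that (S) holds. Define*
$$\tilde R_1=\begin{cases}\delta\alpha\left(\dfrac{k}{1-\alpha}+\dfrac1{(1-\alpha)^2}\right)&\text{for BH},\\[3mm] \delta\alpha\,\dfrac{k+1}{1-\alpha}&\text{for SD},\end{cases}\qquad\quad \tilde R_2=mp\,E\,\bar G\!\left(\frac{\alpha(1+Y)}m\right),$$
*and $\tilde R=\tilde R_1+\tilde R_2$. Then $R_i=\tilde R_i+o(\tilde R)$ for $i=1,2$. In particular $R\sim\tilde R$.*

The proof is given in Appendix B. For $k=0$ the factors $\alpha/(1-\alpha)^2$ and $\alpha/(1-\alpha)$ are the limits found under the global null in [7]. For BH, upper bounds on $R_1$ of this form, with $mp$ in place of $k$, appear in [5] and [13].

The next theorem is our main result.

**Theorem 3.2.** *Suppose that (S) holds. The following statements apply to each of BH and SD.*

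*(a) If $\zeta\to0$, the procedure is ABOS if and only if*
$$\delta\alpha(1+k)=o(R_{opt})\qquad\text{and}\qquad\limsup\bar G(t_0)/r_*\le1. \tag{3.1}$$

*(b) If $\liminf\zeta>0$, the procedure is ABOS if and only if*
$$t_+\sim t_-\sim\alpha(p+1/m)\qquad\text{and}\qquad mp\text{ has no limit point in }(0,\infty). \tag{3.2}$$

The proof is given in Appendix C.

**Remark 3.1.** The theorem also holds along subsequences, and every subsequence has a further one on which $\zeta$ converges. It therefore decides ABOS in all cases, and BH is ABOS exactly when SD is. The same criterion applies to every rule whose rejection set lies between those of SD and BH. Indeed, by Theorem 3.1 such a rule has risk between $(1+o(1))R^{SD}$ and $(1+o(1))R^{BH}$.

**Remark 3.2.** In case (a) an optimal level exists whenever $\delta$ is bounded away from zero. By (2.1), one such level is $\alpha=t_*/(p+1/m)$. In case (b) no level is optimal if the oracle is asymmetric, that is $t_+\not\sim t_-$, or if $mp$ has a finite positive limit.

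### 3.2. Regular effect distributions

Let $N(x)=\nu([-x,x])$. The following assumption is weaker than (B), which corresponds to $\kappa=1$.

**Assumption (R):** If $C=0$, then $N$ is regularly varying at zero with index $\kappa>0$. If $C>0$, then $N$ is continuous at $T$ and $0<N(T)<N(x)$ for all $x>T$; in this case we set $\kappa=1$.

Define
$$\ell=2\log(1/p)+\kappa\log n,\qquad q=N\big(\sigma\sqrt{\ell/n}\big).$$

**Corollary 3.1.** *Under (A) and (R) we have $R_{opt}\sim mpq$. BH and SD are ABOS if and only if*
$$\delta\alpha\Big(1+\frac1{mp}\Big)=o(q)\qquad\text{and}\qquad2\log\frac1{\alpha(p+1/m)}\sim\ell. \tag{3.3}$$

The proofs of Corollaries 3.1–3.3 are given in Appendix D.

**Remark 3.3.** Corollary 3.1 contains Theorem 3.2 of [8] and its converse. To see this, assume (B), $\liminf mp>0$, and that $\alpha$ converges. Let $v=n\delta^2/p^2$ and define $z$ by $2\log(1/(p\alpha))=(\log v)/(1-z)$. Condition (Op) reads
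$$z\to0,\qquad z\log v+\log\log v\to\infty,\qquad\log\alpha=o(n).$$
Here $\log v\sim\ell$ and $q\asymp\sqrt{\ell/n}$. The second part of (3.3) is thus equivalent to $z\to0$, and it implies $\log\alpha=o(n)$. Since $\delta\alpha\sqrt n=v^{-z/(2(1-z))}$, the first part says that
$$\frac{z\log v}{1-z}+\log\log v\to\infty.$$
Given $z\to0$, this is equivalent to the middle condition of (Op). Both hold automatically for $z\ge0$, and for $z<0$ either one forces $z^2\log v\to0$. Hence (3.3) is equivalent to (Op). The restrictions $n\le m^{\gamma_2}$ and $\log\log m=o(\log(p\alpha))$ of [8] are not needed.

### 3.3. Discrete effect distributions

We first consider distributions with some mass inside the detection boundary. These may be discrete or singular, and may have atoms at $\pm T$.

**Corollary 3.2.** *Suppose that (A) holds with $C>0$ and $\nu((-T,T))>0$. Let $x=\delta\alpha(1+1/(mp))$. If $x\to0$ and $\log x=o(\sqrt n)$, then BH and SD are ABOS. In particular, $\alpha\propto n^{-1/2}$ is optimal when $\delta$ is constant and $\liminf mp>0$.*

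The behavior is different when all effects lie beyond the boundary. Suppose that for some $\mu_0>T$
$$\nu((-\mu_0,\mu_0))=0,\qquad\omega_\pm:=\nu(\{\pm\mu_0\}),\qquad\bar\omega:=(\omega_++\omega_-)/2>0. \tag{3.4}$$
For $C=0$ this covers every finitely supported $\nu$ and every $\nu$ supported on a lattice. Put
$$\lambda=\frac{\mu_0^2-T^2}{\mu_0^2+T^2},\qquad\theta_0=\frac{\sqrt n\mu_0}\sigma,\qquad c^\circ=\frac{\theta_0}2+\frac{\log w}{\theta_0},\qquad t^\circ=2\bar\Phi(c^\circ),\qquad u_\pm=\omega_\pm^{1/(1+\lambda)}.$$
For $s<\infty$ let $U_s=(1+Y_s)/(1+s)$, where $Y_s$ is Poisson with mean $s$. Let $U_\infty=1$.

**Corollary 3.3.** *Under (A) and (3.4),*
$$R_{opt}\sim mp\,wt^\circ\,\frac{1+\lambda}{2\lambda}(u_++u_-),\qquad\zeta\to\frac\lambda{1+\lambda}.$$
*BH and SD are ABOS if and only if $\omega_+=\omega_-$, $mp$ has no limit point in $(0,\infty)$, and $\alpha(p+1/m)\sim u_+t^\circ$. If $mp\to s\in[0,\infty]$, then for either procedure*
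$$\min_{(\alpha_m)}\ \liminf_{m\to\infty}\frac R{R_{opt}}=\frac{2\,(\bar\omega\,EU_s^{-\lambda})^{1/(1+\lambda)}}{u_++u_-}. \tag{3.5}$$

**Remark 3.4.** When $mp\to\infty$, the best level satisfies
$$\log\alpha\sim-n(\mu_0^2-T^2)^2/(8\sigma^2\mu_0^2).$$
For two examples of (3.5), take $C=0$. If $\omega_-=0$ and $s=\infty$, the best risk ratio is $\sqrt2$. If $\omega_+=\omega_-$ and $0<s<\infty$, it is $\sqrt{(1+s)(1-e^{-s})/s}>1$. In the second example a symmetric fixed threshold is ABOS, so the whole loss comes from the randomness of the threshold.

### 3.4. Unknown variance and non-normal errors

Now let $X_{ji}=\mu_i+\sigma\varepsilon_{ji}$. The errors are i.i.d. and independent of the means. They have a fixed continuous distribution with mean 0, variance 1 and finite third absolute moment. Let $S_i^2$ be the sample variance in the $i$th sample. The p-values are obtained by referring $\sqrt n\bar X_i/S_i$ to Student's distribution with $n-1$ degrees of freedom. We keep $R_{opt}$ for the risk of the oracle with normal errors and known $\sigma$.

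**Theorem 3.3.** *Suppose that (A) and (B) hold and $\liminf mp>0$. Apply BH or SD to the t-test p-values.*

*(a) Let $\log m=o(n)$. There is a constant $A$, depending only on the error distribution and equal to 0 for normal errors, with the following property. Put $\Lambda=\exp(A\ell^{3/2}/\sqrt n)$. If*
$$\limsup\Lambda\alpha<1,\qquad\delta\Lambda\alpha=o\big(\sqrt{\ell/n}\big),\qquad2\log\frac1{p\alpha}\sim\ell, \tag{3.6}$$
*then $\limsup R/R_{opt}\le1$.*

*(b) Let $C>0$ and let the errors be normal. With $T'=\sigma\sqrt{e^C-1}$, every sequence of levels satisfies*
$$\liminf\frac R{R_{opt}}\ge\frac{\nu((-T',T'))}{\nu((-T,T))}>1 .$$

The proof is given in Appendix E.

**Remark 3.5.** If $\log m=o(n^{1/3})$, then $\Lambda\to1$ and (3.6) follows from (Op). For $p\propto m^{-\beta}$, the single choice
$$\alpha=n^{-1/2}\exp\{-(\log m)^{5/4}n^{-1/4}\}$$
satisfies (3.6) for all $\beta\in(0,1]$ and all admissible error distributions, in the whole range $\log m=o(n)$. Indeed, $(\log m)^{5/4}n^{-1/4}$ is $o(\log m)$ and is of larger order than $(\log m)^{3/2}n^{-1/2}$. By contrast, BH on t-statistics can lose FDR control at a fixed level beyond the $n^{1/3}$ range [12].

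## 4. Discussion

Whether the FDR level needs precise tuning depends on the share $\zeta$ of false discoveries in the oracle risk. Under the density assumption of [8] this share vanishes, which is why a wide range of levels is optimal there. When it does not vanish, the level has to reproduce the oracle threshold up to a factor $1+o(1)$. Even that is insufficient if the oracle is asymmetric or the expected number of signals has a finite positive limit.

Our results are of first order. They concern independent tests and deterministic levels bounded away from one. For non-normal errors, Theorem 3.3 compares with the Gaussian oracle, and an oracle that knows the error distribution may do better. Corollary 3.3 also shows that no deterministic level is optimal for all $\nu$, so adaptation to $\nu$ would need a level chosen from the data.

## Appendix A: Uniform bounds on the power function

The normal hazard rate $h=\phi/\bar\Phi$ satisfies $z\le h(z)\le z+1$ for $z\ge0$. Moreover, $\log(t/t')=\int_{c(t)}^{c(t')}h$.

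**Lemma A.1.** *The following statements hold for every $\pi$. The constants, and the meaning of "small $t$", do not depend on $\pi$.*

*(a) $G$ is concave. For $t\le1/2$ and $u>0$,*
$$\bar G(ut)\le\bar G(t)+6u^{-3}\{\bar G(t)-\bar G(2t)\}+t.$$

*(b) For each $K>1$ there is $A_K$ such that, for each $\eta\in(0,1)$ and all small $t$,*
$$\bar G(t)-\bar G(Kt)\le A_K\,\eta\,\bar G(t)+t^{\eta^2/2}.$$
*In particular, $G(ut)-G(t)\to0$ as $t\to0$, locally uniformly in $u\in(0,\infty)$.*

*(c) For each $d\in(0,1)$ there is $\gamma_d>0$ such that, if $t$ is small and $G(t)\ge d$,*
$$x\,G(t/x)\ge\gamma_d\exp\sqrt{2\log x}\qquad\text{for all }x\ge1 .$$

*Proof.* (a) The derivative
$$G'(y)=\int e^{-\theta^2/2}\cosh(\theta c(y))\,d\pi(\theta)$$
is decreasing, so $G$ is concave. The inequality is trivial for $u\ge1$.

Let $y\le t$, $c=c(2t)$ and $c'=c(y)$. Then $\log(2t/y)\ge(c'^2-c^2)/2\ge c'(c'-c)/2$. For $|\theta|\ge2c'$ the integrand of $G'(y)$ is at most 1. For $|\theta|<2c'$,
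$$\cosh(\theta c')\le e^{2c'(c'-c)}\cosh(\theta c)\le(2t/y)^4\cosh(\theta c).$$
Hence $G'(y)\le(2t/y)^4G'(2t)+1$. Integrate over $[ut,t]$ and use $tG'(2t)\le\bar G(t)-\bar G(2t)$.

(b) Let $c=c(t)$ and $c_1=c(Kt)$. For small $t$ we have $c-c_1\le2(\log K)/c$ and $c^2\ge\log(1/t)$. We bound $P(c_1<|\theta+\xi|<c)$ for fixed $\theta$.

If $|\theta|\ge(1+\eta)c$, this probability is at most $\bar\Phi(\eta c)\le t^{\eta^2/2}$.

Otherwise let $g$ be the density of $|\theta+\xi|$. It satisfies $(\log g)'(z)\le|\theta|-z\le2\eta c$ on $[(1-\eta)c,c]$. For small $t$ this interval contains $I=[c_1-1/(\eta c),c_1]$. Thus $g(z)\le e^2K^4g(z')$ for $z\in[c_1,c]$ and $z'\in I$. Comparing the lengths of the two intervals gives
$$\int_{c_1}^cg\le2e^2K^4(\log K)\,\eta\int_0^cg .$$
Integration over $\theta$ proves (b).

(c) Let $c=c(t)$ and define $b$ by $\bar\Phi(b)=d/4$. An effect with $|\theta|<c-b$ is detected with probability at most $d/2$, so $\pi(|\theta|\ge c-b)\ge d/2$. With $y=c(t/x)-c$ this gives $G(t/x)\ge(d/2)\bar\Phi(b+y)$. The hazard bounds yield
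$$cy+\frac{y^2}2\le\log x\le(c+1)y+\frac{y^2}2,\qquad\bar\Phi(b+y)\ge\frac d4e^{-(b+1)y-y^2/2}.$$
Therefore $xG(t/x)\ge(d^2/8)e^z$, where $z=(c-b-1)y$. For $c\ge2b+3$ we also have $\log x\le2z+z^2/2\le(z+2)^2/2$. Hence $z\ge\sqrt{2\log x}-2$. □

## Appendix B: Proof of Theorem 3.1

Let $Q(t)=\#\{2\le i\le m:P_i\le t\}$. The map $\psi(j)=1+Q(\alpha j/m)$ is nondecreasing from $\{1,\dots,m\}$ into itself. Let $J$ be its smallest fixed point for SD and its largest fixed point for BH. Put $\tau=\alpha J/m$. The following identity is standard (see [6], [15]), and we include its short proof.

**Lemma B.1.** *$H_{01}$ is rejected if and only if $P_1\le\tau$.*

*Proof.* The inequality $P_{[j]}\le\alpha j/m$ is equivalent to $\psi(j)-\mathbf 1\{P_1>\alpha j/m\}\ge j$. It holds below the smallest fixed point, where $\psi(j)>j$. It fails above the largest fixed point, where $\psi(j)<j$. At $j=J$ it holds exactly when $P_1\le\tau$. So the procedure makes at least $J$ rejections exactly when $P_1\le\tau$. Finally, when it makes $j$ rejections, it rejects precisely the p-values not exceeding $\alpha j/m$. □

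Since $\tau$ is independent of $(\mu_1,P_1)$,
$$R_1=mp\,wE\tau=\delta(1-p)\alpha EJ,\qquad R_2=mp\,E\bar G(\tau),\qquad R=mp\,Er(\tau). \tag{B.1}$$

By passing to subsequences we may assume, here and in Appendix C, that
$$\alpha\to a<1,\qquad mp\to s\in[0,\infty],\qquad G(t_0)\to d\in[0,1].$$
Note that $t_0\to0$. Put
$$U=\frac J{1+mp}=\frac\tau{t_0},\qquad V=\frac{1+Y}{1+mp}.$$

**Lemma B.2.** *For large $m$ the following hold.*

*(a) $EU^2$ and $EV^2$ are bounded.*

*(b) If $d>0$, then $EU^{-4}$ and $EV^{-4}$ are bounded.*

*(c) $EJ=\tilde R_1/(\delta\alpha)+o(1+mp)$. If $a=0$, then $U$ and $V$ have the same limit law. If also $d=1$, this is the law of $U_s$.*

*Proof.* (a) The claim for $V$ is clear. The event $J=j$ implies $Q(\alpha j/m)=j-1$, and this binomial variable has mean at most $\alpha j+mp$. Fix $a'\in(a,1)$. For a large constant $K$ and all $j\ge K(1+mp)$, the mean is at most $a'j$, while $j-1\ge(1+a')j/2$. Chernoff's inequality gives $P(J=j)\le e^{-\gamma j}$ for these $j$, with a fixed $\gamma>0$. This proves (a).

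(b) Only $s=\infty$ needs an argument. For $V$, use $E(1+Y)^{-4}\le24/k^4$.

For $U$, put $x=(1+mp)/j$, so that $\alpha j/m=t_0/x$. The mean $M_j$ of $Q(\alpha j/m)$ satisfies
$$M_j\ge(m-1)p\,G(t_0/x)\ge\tfrac12\,j\,xG(t_0/x).$$
By Lemma A.1(c) there is a constant $x_0\ge1$ such that $M_j\ge8(j+4\log x)$ whenever $x\ge x_0$. For such $j$,
$$P(J=j)\le P\{Q(\alpha j/m)\le M_j/2\}\le e^{-M_j/8}\le e^{-j}x^{-4}.$$
Hence $EU^{-4}\le x_0^4+1$.

(c) First let $s=\infty$. By Lemma A.1(b) and Chebyshev's inequality, $Q(ut_0)/(1+mp)\to au+d$ in probability for each $u>0$. By monotonicity the convergence is uniform on compact subsets of $(0,\infty)$. Now
$$U=\frac{1+Q(Ut_0)}{1+mp},$$
so $U=d/(1-a)+o_P(1)$ on each event $\{1/K\le U\le K\}$. Using (a), and also (b) if $d>0$, we get $U\to d/(1-a)$ in probability and in mean. Since $V\to d$ in probability, the claims follow.

Now let $s<\infty$. By Lemma A.1(b) and the Poisson approximation of the multinomial distribution, the finite dimensional distributions of $(Q(\alpha j/m))_{j\ge1}$ converge to those of $(Y'+\Pi(aj))_{j\ge1}$. Here $Y'$ is Poisson with mean $sd$, and $\Pi$ is an independent Poisson process of rate one. By (a) the largest fixed point of $\psi$ is tight. Consequently $J$ converges in law to the first (SD) or last (BH) time at which the random walk $W_j=j-\Pi(aj)$ equals $1+Y'$. The means converge as well, again by (a). For $a=0$ both times equal $1+Y'$.

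For $a>0$ the walk has drift $1-a$ and upward steps of size at most one. By Wald's identity the first time has mean $(1+sd)/(1-a)$. By the Markov property, the time between the first and last visits equals $j\ge0$ with probability proportional to
$$b_j=P(W_j=0)=e^{-aj}(aj)^j/j!.$$
The classical identity $\sum_jb_j=1/(1-a)$, differentiated in $a$, gives $\sum_jjb_j=a/(1-a)^3$. The last visit therefore comes on average $a/(1-a)^2$ steps after the first. These means agree with the definition of $\tilde R_1$. □

We also need the following fact:
$$\text{if }a>0,\text{ then }t_0^{\gamma}=o(wt_0)\text{ for every }\gamma>0. \tag{B.2}$$
Indeed, for each $\eta\in(0,1)$ Assumption (S) gives $w\ge p^{\eta-1}\ge(t_0/\alpha)^{\eta-1}$ eventually. Thus $wt_0\ge\alpha t_0^\eta$.

*Proof of Theorem 3.1.* The function $\bar G$, which vanishes for $t\ge1$, is convex and decreasing on $(0,\infty)$. Jensen's inequality gives
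$$\tilde R_2\ge mp\,\bar G(t_0)=mp-k. \tag{B.3}$$
Also $\tilde R_1\ge\delta\alpha(1+k)$, and $\delta$ is bounded. Hence
$$mp\,r(t_0)=\delta(1-p)\alpha(1+mp)+mp\,\bar G(t_0)=O(\tilde R). \tag{B.4}$$
The claim for $R_1$ now follows from (B.1) and Lemma B.2(c). For $R_2$ it suffices to show that
$$Ef_m(U)-Ef_m(V)\to0,\qquad\text{where }f_m(u)=\bar G(ut_0)/r(t_0).$$

Suppose $d=0$. Concavity gives $G(ut_0)\le(1+u)G(t_0)$. So $E\bar G(Ut_0)$ and $E\bar G(Vt_0)$ both tend to 1, while $\liminf r(t_0)\ge1$.

Suppose $d>0$. Lemma A.1(a) gives $f_m(u)\le1+6u^{-3}$. By Lemma B.2, the variables $f_m(U)$ and $f_m(V)$ are uniformly integrable, and $U$ and $V$ are tight in $(0,\infty)$. The $f_m$ are convex and locally uniformly bounded, hence equicontinuous on compact sets.

If $a=0$, the claim follows because $U$ and $V$ have the same limit law. If $a>0$, Lemma A.1(b) and (B.2) give $f_m(1/K)-f_m(K)\to0$ for every $K>1$. Both expectations are then $f_m(1)+o(1)$. □

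## Appendix C: Proof of Theorem 3.2

**Lemma C.1.** *Assume (S). If a deterministic sequence $t=t_m$ satisfies $r(t)\sim r_*$, then $w|t-t_\pm|=o(r_*)$ for both signs.*

*Proof.* Let $\bar t=\max(t,t_*)$. Eventually $w\bar t\le2r_*\le2$, so
$$c:=c(\bar t)=\min(c(t),c_+,c_-)\to\infty.$$
The claim is trivial along subsequences with $w\bar t=o(r_*)$. We may therefore assume that $r_*\asymp w\bar t\asymp w\phi(c)/c$.

The oracle accepts on $(-c,c)$. Thus, for either sign,
$$\int_{c-2}^{c-1}L(\pm z)\phi(z)\,dz\le r_*=O(w\phi(c)/c).$$
Since $\phi(c)/\phi(c-1)=e^{1/2-c}$, for large $m$ there is $z_0\in[c-2,c-1]$ with
$$\log\{L(\pm z_0)/w\}\le-c. \tag{C.1}$$

Consider a sign for which $y:=\min(c(t),c_\pm)=c+o(1/c)$. We claim that $c(t)-c_\pm=o(1/c)$. If not, then $|c(t)-c_\pm|\ge2b/c$ along a subsequence, for some $b>0$. The threshold rule and the oracle then disagree on $\pm I$, where $I=[y+b/(2c),\,y+b/c]$. Note that $y+2b/c-z_0\le3$ eventually. There are two cases.

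* If $c_\pm\ge y+2b/c$, then $L(\pm(y+2b/c))\le w$. Log-convexity and (C.1) give $L(\pm z)\le we^{-b/3}$ for $z\in I$.
* If $c_\pm=y$, then $L(\pm y)=w$. By (C.1) the chord of $z\mapsto\log L(\pm z)$ over $[z_0,y]$ has slope at least $c/3$. Hence $L(\pm z)\ge we^{b/6}$ for $z\in I$.

The excess $r(t)-r_*$ is the integral of $|L-w|\phi$ over the set where the two rules disagree. In both cases it is at least a constant multiple of $w\phi(c)/c\asymp r_*$. This contradiction proves the claim.

For at least one sign we have $y=c$. The claim for that sign gives $c(t)=c+o(1/c)$, and then the claim applies to the other sign too. Thus $t\sim t_+\sim t_-$. Together with $w\bar t\le2r_*$ this proves the lemma. □

Suppose that the procedure is ABOS. By (B.1), the variable $X=r(\tau)/r_*\ge1$ has $EX\to1$, so $X\to1$ in $L^1$. Choose $\eta_m\to0$ with $P(X>1+\eta_m)\to0$. Lemma C.1 shows that $w|t-t_\pm|/r_*\to0$ uniformly over all $t$ with $r(t)\le(1+\eta_m)r_*$. Since $w|\tau-t_\pm|/r_*\le X+2$, we conclude that
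$$\text{ABOS implies}\quad wE|\tau-t_\pm|=o(r_*)\quad\text{for both signs}. \tag{C.2}$$

*Proof of part (a).* Here $wt_*=o(r_*)$ by (2.1).

If the procedure is ABOS, then (C.2) gives $R_1=o(R_{opt})$. Theorem 3.1 yields $\tilde R_1=o(R_{opt})$ and $\tilde R_2\sim R_{opt}$. With (B.3) this gives (3.1).

Conversely, assume (3.1). Then $\tilde R_1=o(R_{opt})$, and it remains to show that $\tilde R_2\le(1+o(1))R_{opt}$. If $d=0$, then (3.1) forces $r_*\to1$, and $\tilde R_2\le mp$ suffices. If $d>0$, then $1+k\asymp1+mp$, so $wt_0=o(r_*)$. From $r(2t_0)\ge r_*$ we get
$$\bar G(t_0)-\bar G(2t_0)\le\bar G(t_0)-r_*+2wt_0\le o(r_*).$$
Lemmas A.1(a) and B.2(b) now give $E\bar G(Vt_0)\le(1+o(1))r_*$, as required. □

*Proof of part (b).* Here $wt_*\asymp r_*$. Both ABOS, through (C.2), and condition (3.2) imply $t_+\sim t_-$, so we assume this. Then $r(t_*)\sim r_*$ by (2.1).

We first show that $r_*$ is polynomially small in $t_*$. Lemma A.1(a) gives $\bar G(t_*/2)\le49\,r(t_*)$. By Lemma A.1(b),
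$$r_*\le r(t_*/2)\le r(t_*)-wt_*/2+49A_2\,\eta\,r(t_*)+t_*^{\eta^2/2}.$$
Taking a sufficiently small fixed $\eta$, we obtain
$$wt_*\asymp r_*=O\big(t_*^{\eta^2/2}\big). \tag{C.3}$$
In particular $r_*\to0$ and $G(t_*)\to1$.

If $t_0\asymp t_*$, then $d=1$ by Lemma A.1(b), and $a=0$ by (B.2) and (C.3). Lemma B.2(c) therefore shows that
$$t_0\asymp t_*\quad\text{implies}\quad U\to U_s\text{ in law}. \tag{C.4}$$

Suppose that the procedure is ABOS. By (C.2), $Ut_0/t_*\to1$ in probability. Also $d>0$, since otherwise $E\bar G(\tau)\to1$ while $r_*\to0$. Thus $U$ is tight in $(0,\infty)$, and so $t_0\asymp t_*$. By (C.4) the variable $U_s$ must be degenerate, which means that $s\in\{0,\infty\}$. Then $U_s=1$ and $t_0\sim t_*$. This is (3.2).

Conversely, (3.2) and (C.4) give $\tau/t_*\to1$ in probability. The functions $u\mapsto r(ut_*)/r_*$ are convex and tend to 1 at $u=1$. By Lemma A.1(a) they are bounded by a constant multiple of $u+u^{-3}$, so they are equicontinuous at 1. Lemma B.2 supplies uniform integrability, and $Er(\tau)/r_*\to1$ follows. □

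## Appendix D: Proofs of Corollaries 3.1–3.3

*Proof of Corollary 3.1.* Set $N(x)=0$ for $x<0$. With $c=c(t)$,
$$EN\big(\sigma(c-|\xi|)/\sqrt n\big)\le\bar G(t)\le EN\big(\sigma(c+|\xi|)/\sqrt n\big).$$
Let $c/\sqrt\ell\to x\ge1$. If $C>0$, both arguments of $N$ tend to $xT$, and $q\to N(T)$.

If $C=0$, both bounds are asymptotic to $x^\kappa q$. This follows by dominated convergence from the uniform convergence theorem and Potter's bound [4, Theorems 1.5.2 and 1.5.6]. Since $N$ is monotone and bounded, Potter's bound gives $N(uy)\le K\max(1,u)^{\kappa+1}N(y)$ for all $u>0$ and small $y$.

As $c(t)^2\sim2\log(1/t)$ and $\bar G$ is monotone, we have in both cases
$$\begin{aligned}2\log(1/t)\sim\ell\quad&\Longrightarrow\quad\bar G(t)\sim q,\\ \liminf2\log(1/t)/\ell>1\quad&\Longrightarrow\quad\liminf\bar G(t)/q>1.\end{aligned} \tag{D.1}$$

Next, $2\log(w/q)\sim\ell$. For $C>0$ this holds because $\log n=o(\ell)$. For $C=0$ it holds because $2\log(1/q)=(\kappa+o(1))\log(n/\ell)=\kappa\log n+o(\ell)$.

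By (D.1), $r_*\le r(q/(w\ell))\sim q$. Thus $t_*\le3q/w$ eventually, and (2.1) gives $(1-\zeta)r_*\ge\bar G(3q/w)\sim q$. Hence $r_*\sim q$ and $\zeta\to0$.

It remains to compare (3.1) with (3.3). By (D.1), condition (3.3) implies (3.1). Conversely, assume (3.1). Since $\limsup q<1$, we have $k\asymp mp$, which gives the first part of (3.3). Then $wt_0=o(q)$, so $\liminf2\log(1/t_0)/\ell\ge1$. The matching upper bound follows from the second line of (D.1), applied along subsequences. □

*Proof of Corollary 3.2.* Let $t_1=2/w$. Then $t_1\ge t_*$ by (2.1), and $\sigma c(t_1)/\sqrt n\to T$. Hence $\liminf\bar G(t_1)\ge\nu((-T,T))>0$. Since $wt_0=(1-p)x\to0$, for large $m$
$$0\le c(t_0)-c(t_1)\le\log(t_1/t_0)/c(t_1)\to0.$$
The density of $|\theta+\xi|$ is bounded by 1, so $\bar G(t_0)=\bar G(t_1)+o(1)$. Consequently
$$\bar G(t_1)\le(1-\zeta)r_*\le r_*\le r(t_0)=\bar G(t_1)+o(1).$$
Thus $\zeta\to0$ and (3.1) holds. □

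*Proof of Corollary 3.3.* We have $\phi(\theta_0-c^\circ)=w\phi(c^\circ)$ and $\theta_0/c^\circ\to1+\lambda$. For $u>0$ let
$$c=c(ut^\circ)=c^\circ-(\log u+o(1))/c^\circ.$$
The normal tail approximation gives, locally uniformly in $u$,
$$\bar\Phi(\theta_0-c)\sim\frac{wt^\circ}{2\lambda}u^{-\lambda},\qquad\frac{\phi(\theta_0-c)}{w\phi(c)}\to u^{-1-\lambda}.$$
For a fixed effect $\mu>\mu_0$ or $\mu\le-\mu_0$, the ratios
$$\frac{P(0<\theta+\xi<c)}{\bar\Phi(\theta_0-c)}\qquad\text{and}\qquad\frac{\phi(\theta-c)}{\phi(\theta_0-c)}$$
are at most 1 and tend to 0. For $\mu=\mu_0$ they tend to 1. Dominated convergence and the mirror image of this argument yield
$$\int_0^cL(\pm z)\phi(z)\,dz=\frac{wt^\circ}{2\lambda}\big(\omega_\pm u^{-\lambda}+o(1)\big),\qquad\frac{L(\pm c)}w\to\omega_\pm u^{-1-\lambda}. \tag{D.2}$$

The second relation gives $t_\pm/t^\circ\to u_\pm$. By the first, using the threshold $c$ on one half-line contributes
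$$\tfrac12wt^\circ\big(u+\omega_\pm u^{-\lambda}/\lambda+o(1)\big)$$
to the risk divided by $mp$. If $\omega_\pm>0$, the oracle's contribution is obtained by setting $u=u_\pm$. If $\omega_\pm=0$, its contribution is $o(wt^\circ)$, because $u$ can be taken arbitrarily small. This gives the formulas for $R_{opt}$ and $\zeta$. Theorem 3.2(b) then gives the criterion for ABOS.

To prove (3.5), pass to a subsequence with $t_0/t^\circ\to u\in[0,\infty]$. If $u\in\{0,\infty\}$, then $r(t_0)/r_*\to\infty$ by (D.2) and monotonicity. In that case $R/R_{opt}\to\infty$ by (B.4).

Let $0<u<\infty$. We have
$$\log(wt^\circ)\sim-(\theta_0-c^\circ)^2/2\sim-n(\mu_0^2-T^2)^2/(8\sigma^2\mu_0^2),$$
whereas $\log\delta=o(n)$. Hence $\alpha\to0$, so these levels are admissible, and $G(t_0)\to1$. By (B.1), (D.2), Lemma A.1(a) and Lemma B.2,
$$R\sim mp\,wt^\circ\big(u+\bar\omega u^{-\lambda}EU_s^{-\lambda}/\lambda\big).$$
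The minimum is attained at $u=(\bar\omega EU_s^{-\lambda})^{1/(1+\lambda)}$, and this gives (3.5). □

## Appendix E: Proof of Theorem 3.3

We use the following case of the self-normalized Cramér theorem [11, Theorem 2.1]. Let $\varepsilon_j$ be i.i.d. with mean 0, variance 1 and $E|\varepsilon_1|^3<\infty$. There is $A_0$, depending only on $E|\varepsilon_1|^3$, such that for $n\ge A_0$ and $0\le y\le\sqrt n/A_0$,
$$\left|\log\frac{P\{|\sum_{j\le n}\varepsilon_j|\ge y(\sum_{j\le n}\varepsilon_j^2)^{1/2}\}}{2\bar\Phi(y)}\right|\le\frac{A_0(1+y)^3}{\sqrt n}. \tag{E.1}$$

In this appendix $G$, $Q$, $J$, $U$ and $\tau$ refer to the t-test p-values, and $F_0$ is their null distribution function. Lemma B.1 is deterministic and remains valid.

Let $x(t)$ be the two-sided Student critical value at level $t$. Under the null, $\{P_1\le t\}$ is the event in (E.1) with
$$y=y(t)=x(t)\sqrt{n/(n-1+x(t)^2)}.$$
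Apply (E.1) to normal errors. If $t\to0$ and $\log(1/t)=o(n)$, it shows first that $y(t)=o(\sqrt n)$, and then that
$$x(t)^2\sim y(t)^2\sim2\log(1/t). \tag{E.2}$$

(a) The assumptions give $C=0$, $\ell=o(n)$, $\log(m/\alpha)=o(n)$ and $2\log(1/t_0)\sim\ell$. By (B), $N(y)\sim\rho y$ as $y\downarrow0$, for some $\rho>0$. Corollary 3.1 gives $R_{opt}\sim mp\rho\sigma\sqrt{\ell/n}$.

*Type I errors.* For $t\ge t_0$ we have $y(t)\le y(t_0)\sim\sqrt\ell$. Applying (E.1) both to the actual errors and to normal errors gives $F_0(t)\le\Lambda t$ for $t\ge t_0$, with a suitable $A$. For normal errors $F_0(t)=t$.

The proof of Lemma B.2(a) involves only thresholds above $t_0$. It therefore applies with $\Lambda\alpha$ in place of $\alpha$, and gives $EU=O(1)$. Thus
$$R_1\le\delta m\,EF_0(\tau)\le\delta m\Lambda t_0(1+EU)=O(\delta\Lambda\alpha\,mp)=o(R_{opt}).$$

*Type II errors.* Let $\xi_n=n^{-1/2}\sum_j\varepsilon_{j1}$. The event $P_1>t$ implies $|\mu_1|\le(\sigma|\xi_n|+x(t)S_1)/\sqrt n$. The right side is independent of $\mu_1$ and has $L^2$ norm at most $\sigma(1+x(t))/\sqrt n$. For each $\eta>0$ there is $K_\eta$ such that $N(y)\le(\rho+\eta)y+K_\eta y^2$ for all $y\ge0$. Together with (E.2) this gives
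$$\bar G(t)\le(1+o(1))\,\rho\sigma\sqrt{2\log(1/t)/n}\qquad\text{uniformly for }\alpha/m\le t\le t_0. \tag{E.3}$$

In particular $G(\alpha/m)\to1$. We have $J\ge1+Q(\alpha/m)$, and $Q(\alpha/m)$ is binomial with $m-1$ trials and success probability at least $pG(\alpha/m)$. Hence $EJ^{-1}\le1/(mp\,G(\alpha/m))$, and so $EU^{-1}=O(1)$.

Apply (E.3) at $t=\min(\tau,t_0)$, for which $\log(1/t)\le\log(1/t_0)+U^{-1}$. Jensen's inequality gives
$$R_2=mp\,E\bar G(\tau)\le(1+o(1))\,mp\rho\sigma\sqrt{\frac{2\log(1/t_0)+2EU^{-1}}n}\sim R_{opt}.$$

(b) For normal errors the null p-values are uniform, so (B.1) holds. Separating the cases $\tau\ge1/w$ and $\tau<1/w$ gives $R\ge mp\,\bar G(1/w)$.

The Student density shows that, for fixed $z>0$, the two-sided tail probability at $z\sqrt n$ is $\exp\{-\frac n2\log(1+z^2)+o(n)\}$. Since $(\log w)/n\to C/2$, we get $x(1/w)^2/n\to e^C-1$. The law of large numbers and Fatou's lemma then yield
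$$\liminf\bar G(1/w)\ge\nu((-T',T')).$$
Finally, $R_{opt}\sim mp\,\nu((-T,T))$ by Corollary 3.1. The strict inequality in the theorem follows from $T'>T$ and (B). □
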